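\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tod}{\overset{d}{\longrightarrow}}

\begin{document}

\title{\bf Root-$n$ estimation of the true cure rate under insufficient follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a study stops before all susceptible subjects have experienced the event, the cure rate can only be reached by extrapolation. The extreme value estimators designed for this situation are asymptotically normal, but for a finite follow-up they are in general not centered at the cure rate. We propose an estimator that solves a linear integral equation built from the Kaplan--Meier curve. For a fixed and arbitrarily short follow-up, we prove that it is root-$n$ consistent and, after studentization, asymptotically normal around the true cure rate. The result covers infinite sums of Pareto tails with unknown weights and unknown, summable extreme value indices. It also covers absorption times of finite Markov chains of unknown size, and of diffusions on an interval with unknown drift and volatility. Conversely, we show that for mixtures of Pareto tails the summability of the indices is necessary for locally uniform root-$n$ estimation.
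\end{abstract}

\noindent{\large Key Words:} Cure rate; extreme value theory; Hankel operator; M\"untz condition; right censoring.

\section{Introduction}

In many time-to-event studies a part of the population is not at risk of the event, and the size $1-p$ of this part, the {\it cure rate}, is the quantity of main interest. The final height of the Kaplan--Meier (1958) survival curve estimates it consistently exactly when the right end point $\tau_c$ of the censoring time is at least the right end point $\tau_0$ of the survival time of the susceptibles (Maller and Zhou, 1992). For slowly progressing diseases one rather has $\tau_c<\tau_0$, and the follow-up is called {\it insufficient}.

For this case Escobar-Bach and Van Keilegom (2019) proposed an estimator $\wh p_y$ that extrapolates the curve from three of its values. Their main result (Theorem 3.2 of the arXiv version) is the asymptotic normality of $\sqrt n(\wh p_y-p_y(\tau_c))$, where the centering $p_y(\tau_c)$ tends to $p$ as $\tau_c\to\tau_0$. In a given study, however, $\tau_c$ is fixed, and $p_y(\tau_c)\ne p$ already for a mixture of two Pareto laws. The coverage of the resulting confidence intervals for $p$ then tends to zero. The method was carried over to the Gumbel domain by Escobar-Bach et al.\ (2022) and to covariates by Escobar-Bach and Van Keilegom (2023), and Beirlant et al.\ (2025) developed estimators based on all upper order statistics. In these papers too, $p$ is in general recovered only as $\tau_c\to\tau_0$.

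A domain of attraction condition does not identify $p$ for fixed $\tau_c$, so some further structure is needed. One can fit a parametric model, such as a phase-type law of given order (Bladt and Yslas, 2026) or a first hitting time model (Aalen and Gjessing, 2001; Lee and Whitmore, 2006). We show that a root-$n$ limit theorem centered at $p$ itself holds far beyond parametric models. Suppose for instance that the survival function of the susceptibles is
\begin{equation}\label{pareto}
\sum_{j\ge1}c_j\,(t/t_0)^{-1/\gamma_j}\quad\text{for } t\ge t_0,\qquad\text{where } \sum_j|c_j|<\infty,\quad 0<t_0<\tau_c .
\end{equation}
The weights $c_j\ne0$ may have either sign. The weights, the distinct indices $\gamma_j>0$ and the number of terms are all unknown. We construct one estimator $\wh p$, with standard error $\wh\sigma/\sqrt n$ of exact order $n^{-1/2}$, such that
\[
\sqrt n\,(\wh p-p)/\wh\sigma\tod N(0,1)\qquad\text{whenever}\qquad\sum_j\gamma_j<\infty .
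\]
The indices need not be separated, and no atom of the censoring time at $\tau_c$ is required. If $\sum_j\gamma_j=\infty$, then under a mild condition on the density no estimator is locally uniformly root-$n$ consistent, even if the indices are known. To our knowledge both statements are new.

Several of our tools are classical. The estimator $\wh p_y$ is Aitken's $\Delta^2$ process, and ours is a regularized continuous version of its higher order extension by Shanks (1955). The summability condition is that of M\"untz's theorem; see Luxemburg and Korevaar (1971), and Fattorini and Russell (1971) for its role in the control of parabolic equations. Katz et al.\ (2025) study the recovery of individual terms of related exponential sums, a step that we avoid. We use sample splitting in the manner of Chernozhukov et al.\ (2018). Our tail condition is akin to the range conditions for root-$n$ estimability in van der Vaart (1991), Severini and Tripathi (2012) and Bennett et al.\ (2022).

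Section \ref{sec2} introduces the model and the estimator, and Section \ref{sec3} states the large sample results. Section \ref{sec4} applies them to three families of survival distributions. The proofs are in Section \ref{sec5}.

\section{The estimation method}\label{sec2}

Let $T\in(0,\infty]$ be the survival time and $p=\PP(T<\infty)>0$. Write $F(t)=\PP(T\le t)=pF_0(t)$. The censoring time $C$ is finite, is independent of $T$, and has distribution function $F_c$. We observe $n$ independent copies $(Y_i,\delta_i)$ of $Y=\min(T,C)$ and $\delta=1_{\{T\le C\}}$. Throughout, $F$ is continuous and $\tau<\tau_0$ is a fixed time with
\[
\PP(Y\ge\tau)>0 .
\]
Under insufficient follow-up any $\tau<\tau_c$ qualifies, and so does $\tau=\tau_c$ if $C$ has an atom there. With $N_i=\#\{j:Y_j\ge Y_i\}$, the Kaplan--Meier estimator (KME) is $\wh F_n(t)=1-\prod_{Y_i\le t}(1-\delta_i/N_i)$.

\subsection{Three-point extrapolation}

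We fix a {\it time scale}, that is, a continuous increasing bijection $u\mapsto t_u$ from $[0,\infty)$ onto $[t_0,\tau_0)$ with $t_0\ge0$ and $t_2=\tau$. The choices suited to power tails, to exponential tails and to a known finite $\tau_0$ are respectively
\[
\text{(S1)}\ \ t_u=y^{2-u}\tau,\qquad \text{(S2)}\ \ t_u=\tau-(2-u)h,\qquad \text{(S3)}\ \ t_u=\tau_0-y^{u-2}(\tau_0-\tau),
\]
where $y\in(0,1)$ and $h>0$ are such that $t_0>0$. Put
\[
S(u)=1-F(t_u),\qquad R(u)=p\{1-F_0(t_u)\},\qquad\text{so that}\qquad S=1-p+R .
\]
We can estimate $S$ on $[0,2]$, and the task is to separate the constant $1-p$ from the tail $R$.

On the scale (S1) with $\tau=\tau_c$, the centering of Escobar-Bach and Van Keilegom (2019) can be written as
\begin{equation}\label{py}
p_y(\tau_c)=p-\frac{R(0)R(2)-R(1)^2}{R(0)-2R(1)+R(2)} .
\end{equation}
Equivalently, $\zeta=1-p_y(\tau_c)$ is found by solving the linear system
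\begin{equation}\label{aitken}
q_0S(u)+q_1S(u+1)=\zeta\quad(u=0,1),\qquad q_0+q_1=1 .
\end{equation}
The method is thus exact when a two-point moving average removes $R$, as happens for a single Pareto tail.

\subsection{The tail condition}

We replace two-point averages by arbitrary ones. Let $\langle f,g\rangle=\int_0^1f\bar g$ and $\|\cdot\|$ be the inner product and norm of the complex space $L^2[0,1]$, and let $\one$ be the constant function $1$. For a real function $g\in L^2[0,2]$ define the Hankel operator
\[
(\Gamma_gq)(u)=\int_0^1g(u+x)q(x)\,dx,\qquad 0\le u\le1 .
\]
It is self-adjoint. Its Hilbert--Schmidt norm is at most $\|g\|_{L^2[0,2]}$, and also at most the essential supremum $\|g\|_\infty$ of $|g|$ on $[0,2]$. Our condition is the following.

\medskip
\noindent{\bf (A)} {\it There exists $q\in L^2[0,1]$ with $\int_0^1q=1$ and $\Gamma_Rq=0$.}
\medskip

\noindent We write $q_*$ for the solution of smallest norm, which is real, and $K=\|q_*\|$. Neither is assumed known. The next lemma gives a large class satisfying (A). Its qualitative part belongs to the classical M\"untz theory, and we include an elementary proof with an explicit constant.

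\begin{lemma}\label{muntz}
Let $R(u)=\sum_jc_je^{-\alpha_ju}$ with $\sum_j|c_j|<\infty$, $\alpha_j>0$ and $\sum_j1/\alpha_j<\infty$. Choose $k\ge1$ with $\sum_{j>k}1/\alpha_j\le1/18$. Then there exists $q\in L^2[0,1]$ such that $\int_0^1q=1$,
\[
\int_0^1R(u+x)q(x)\,dx=0\ \text{ for all }u\ge0,\qquad\text{and}\qquad\|q\|\le\sqrt3\,\prod_{j\le k}\coth\frac{\alpha_j}{6k}.
\]
\end{lemma}

\subsection{The proposed estimator}

The continuous analogue of (\ref{aitken}) is ill-posed, and its operator need not be positive. We regularize it by an imaginary shift, a known variant of Lavrentiev's method. For $\lambda>0$ let $q=q_\lambda[g]\in L^2[0,1]$ and $\zeta=\zeta_\lambda[g]\in\mathbb C$ solve
\begin{equation}\label{eq}
(\Gamma_g-\ii\lambda)\,q=\zeta\one,\qquad\int_0^1q=1 .
\end{equation}
By Lemma \ref{alg} below, there is always exactly one solution.

Split the sample into two parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and let $\wh S_1,\wh S_2$ be the Kaplan--Meier estimators of $S$ computed from them. Fix any $\kappa>0$, say $\kappa=1$, and set $\lambda_n=\kappa n^{-1/2}$. We define
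\begin{equation}\label{est}
\wh q=q_{\lambda_n}[\wh S_1],\qquad \wh w=\wh q*\overline{\wh q},\qquad \wh p=1-\int_0^2\wh w(u)\wh S_2(u)\,du ,
\end{equation}
where $*$ is the convolution of functions extended by zero. The weight $\wh w$ is real and integrates to one, so $\wh p$ is a signed average of the second KME over $[t_0,\tau]$.

\section{Large sample properties}\label{sec3}

We first collect what we need about the KME. Let
\[
v(t)=\int_0^t\frac{dF(s)}{(1-F(s))^2(1-F_c(s^-))},\qquad \wh v_n(t)=n\sum_{Y_i\le t}\frac{\delta_i}{N_i^2},
\]
and let $Z$ be a continuous centered Gaussian process with covariance $v(s\wedge t)$. Part (a) below is in Andersen et al.\ (1993, Section IV.3), and part (b) is due to Bitouz\'e et al.\ (1999). Both apply to an improper $F$, since its mass at infinity can be moved to $(\tau,\infty)$ without changing anything on $[0,\tau]$.

\begin{theorem}\label{km}
(a) The process $\sqrt n(\wh F_n-F)$ converges weakly in $D[0,\tau]$ to $(1-F)Z$, and $\sup_{t\le\tau}|\wh v_n(t)-v(t)|=o_\PP(1)$.

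(b) There is an absolute constant $c_0$ such that, for all $x>0$,
\[
\PP\Big(\sqrt n\,\sup_{t\le\tau}\,(1-F_c(t))\,|\wh F_n(t)-F(t)|>x\Big)\le2.5\,e^{-2x^2+c_0x}.
\]
\end{theorem}

For a real function $w$ on $[0,2]$ put
\[
\sigma^2(w)=\int_0^2\!\!\int_0^2w(u)w(x)S(u)S(x)\,v(t_{u\wedge x})\,du\,dx .
\]
Let $\wh\sigma^2$ be $n/n_2$ times this expression, with $w=\wh w$ and with $S$ and $v$ estimated from the second part of the sample. Our main result is as follows.

\begin{theorem}\label{main}
Assume (A).

(a) For all $n\ge2$ we have $\EE(\wh p-p)^2\le cK^4/n$, where $c$ depends only on $\kappa$ and on a lower bound for $\PP(Y\ge\tau)$.

(b) If $F$ is strictly increasing on $[t_0,\tau]$, then $\wh\sigma$ and $1/\wh\sigma$ are bounded in probability, and
\[
\frac{\sqrt n\,(\wh p-p)}{\wh\sigma}\tod N(0,1)\qquad\text{as }n\to\infty .
\]
\end{theorem}

Hence $\wh p\pm1.96\,\wh\sigma/\sqrt n$ is an asymptotic $95\%$ confidence interval for $p$, with length of order $n^{-1/2}$. The difficulty in (b) is that $\lambda_n$ is of the order of the noise, so that $\wh q$ need not converge, and nothing is assumed about how the eigenvalues of $\Gamma_R$ approach zero. Norm bounds only give a bias of order $n^{-1/2}$. We show that the bias is in fact $o_\PP(n^{-1/2})$, using the compactness of the operator generated by the limiting Kaplan--Meier process.

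We next show that a condition of type (A) cannot be avoided. Consider finite real linear combinations $g=\sum_la_lR(\cdot+x_l)$ of shifts of the tail, with $x_l\ge0$. Let $F_g$ agree with $F$ on $[0,t_0]$, put no mass on $[\tau_0,\infty)$, and satisfy
\[
F_g(t_u)=F(t_u)+g(0)-g(u),\qquad u\ge0 .
\]
Its total mass is $p_g=p+g(0)$ and its tail is $R+g$. Let $\mathcal N_\varepsilon$ be the set of those $g$ with $\sum_l|a_l|\le\varepsilon$ for which $F_g$ is a sub-distribution function. We call $p$ {\it root-$n$ estimable at $F$} if, for some $\varepsilon>0$ and some estimators $\check p_n$, which may depend on $F$ and $F_c$,
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{g\in\mathcal N_\varepsilon}\PP_{F_g}\big(\sqrt n\,|\check p_n-p_g|>M\big)=0 .
\]
We say that $R$ has a {\it filter of length $\ell$} if some $q\in L^2[0,\ell]$ satisfies $\int_0^\ell q=1$ and $\int_0^\ell R(u+x)q(x)\,dx=0$ for all $u\ge0$.

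\begin{theorem}\label{nec}
Assume that $p<1$ and $\tau_c<\tau_0$, and define $L$ by $t_L=\tau_c$. Assume also that $R$ is continuously differentiable on $[0,\infty)$, and that $-R'$ is positive and ultimately non-increasing.

(a) If $R$ has a filter of length $1$, then $p$ is root-$n$ estimable at $F$, and one can take $\check p_n=\wh p$. If $p$ is root-$n$ estimable at $F$, then $R$ has a filter of every length $\ell>L$.

(b) Let $R(u)=\int e^{-\alpha u}\mu(d\alpha)$ for a finite signed measure $\mu$ on $(0,\infty)$. Then $p$ is root-$n$ estimable at $F$ if and only if $\mu$ is carried by a finite or countable set $\{\alpha_j\}$ with $\sum_j1/\alpha_j<\infty$. In that case one can take $\check p_n=\wh p$.
\end{theorem}

The assumptions on $R$ hold, for example, for every positive $\mu$ with a finite first moment. In (b), the perturbations have mixing measure $(1+\sum_la_le^{-\alpha x_l})\mu(d\alpha)$. They keep the exponents and change the weights by a fraction of at most $\varepsilon$. So whenever the root-$n$ rate can be attained with this much prior knowledge, $\wh p$ attains it without that knowledge.

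Our last theorem describes what remains true without (A). It also treats the estimator without sample splitting, $\wt p_\lambda=1-\re\zeta_\lambda[\wh S]$, where $\wh S(u)=1-\wh F_n(t_u)$. Put $\bar p_\lambda=1-\re\zeta_\lambda[S]$ and $\omega(\lambda)=|\zeta_\lambda[R]|$.

\begin{theorem}\label{gen}
(a) For every $F$ we have $\EE(\wh p-p)^2\le c\,\omega(\lambda_n)^2$, with $c$ as in Theorem \ref{main}, and
\begin{equation}\label{omega}
\omega(\lambda)\le\inf\Big\{\lambda\|q\|^2+\lambda^{-1}\|\Gamma_Rq\|^2:\ \textstyle\int_0^1q=1\Big\}.
\end{equation}
If $R(u)=\int e^{-\alpha u}\mu(d\alpha)$ for a finite positive measure $\mu$ on $(0,\infty)$, then $\omega(\lambda)\to0$ as $\lambda\to0$, so that $\wh p$ is consistent.

(b) For every $F$ and every fixed $\lambda>0$, with $q=q_\lambda[S]$,
\[
\sqrt n\,(\wt p_\lambda-\bar p_\lambda)\tod N\big(0,\sigma^2(\re (q*q))\big),\qquad
|\bar p_\lambda-p|\le\min\big\{\omega(\lambda),\,R(0)+R(0)^3/\lambda^2\big\}.
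\]

(c) If (A) holds, $\Gamma_R$ has finite rank and $\lambda=n^{-1/3}$, then $\sqrt n(\wt p_\lambda-p)\tod N(0,\sigma^2(q_**q_*))$.
\end{theorem}

On the scales (S1)--(S3), with $y$ or $h$ fixed, $R(0)\to0$ as $\tau\to\tau_0$. Part (b) therefore gives for $\wt p_\lambda$ the conclusion that Escobar-Bach and Van Keilegom (2019) obtained for $\wh p_y$: asymptotic normality around a value that tends to $p$. It does so without their assumptions on the domain of attraction, differentiability, an atom at $\tau_c$ and a non-vanishing denominator.

Some limitations should be kept in mind. Like any assumption that identifies $p$ here, (A) cannot be confirmed from the data alone, and it refers to a chosen time scale. The constant $K$ can be very large when $[t_0,\tau]$ is short. The convergence in Theorem \ref{main}(b) is proved for each fixed $F$, and we make no claim about efficiency or small sample coverage.

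\section{Examples}\label{sec4}

In all examples below $F$ is real analytic and non-constant on $(t_0,\tau_0)$. It is therefore strictly increasing, as required in Theorem \ref{main}(b).

\subsection{Sums of Pareto tails}

Take model (\ref{pareto}) and the scale (S1) with $y^2\tau=t_0$. Then $R(u)=p\sum_jc_je^{-\alpha_ju}$ with $\alpha_j=\log(1/y)/\gamma_j$. By Lemma \ref{muntz}, Theorem \ref{main} applies if $\sum_j\gamma_j<\infty$, and Theorem \ref{nec}(b) gives the converse announced in the introduction. The same holds on the scale (S3) for sums of powers of $\tau_0-t$.

With summable indices, (\ref{pareto}) lies in the Fr\'echet domain with index $\max_j\gamma_j$, the setting for which $\wh p_y$ was designed. Yet if there are at least two terms and all weights are positive, then (\ref{py}) and the Cauchy--Schwarz inequality give $p_y(\tau_c)<p$. For instance, let $1-F_0(t)=(t^{-1/2}+t^{-2})/2$ for $t\ge1$, with $\tau=\tau_c=4$ and $y=1/2$. The KME at $\tau_c$ converges to $0.72p$ and $\wh p_y$ converges to $0.84p$, to two decimals, whereas $\wh p$ converges to $p$ at rate $n^{-1/2}$.

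\subsection{Markov multi-state models}

Let $T$ be the time at which a homogeneous Markov chain with finitely many states first enters a given set. Then $\PP(t<T<\infty)=\mathbf a^\top e^{Qt}\mathbf b$ for some vectors $\mathbf a,\mathbf b$. Here $Q$ is the generator restricted to the $d$ states outside the set from which the set can be reached, and its eigenvalues have negative real parts.

Use the scale (S2), and let $\chi(z)=\sum_{l=0}^d\chi_lz^l$ be the characteristic polynomial of $e^{Qh/(2d)}$. Then $\chi(1)\ne0$, and by the Cayley--Hamilton theorem (A) holds with
\[
q(x)=\frac2{\chi(1)}\sum_{l=0}^d\chi_l\,1_{[0,1/2]}\Big(x-\frac l{2d}\Big).
\]
The rank of $\Gamma_R$ is at most $d$. Hence Theorems \ref{main} and \ref{gen}(c) both apply, and the number of states need not be known, bounded or selected.

\subsection{A latent diffusion with unknown coefficients}

Let an unobserved health process solve $dX_t=b(X_t)\,dt+s(X_t)\,dB_t$, with an arbitrary initial law $\pi$ on $(0,1)$. The functions $b$ and $s>0$ are unknown and Lipschitz on $[0,1]$. The event occurs when $X$ hits $0$, and the subject is cured if $X$ hits $1$ first.

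The generator is $f\mapsto m^{-1}(af')'$, where $a(x)=\exp\int_0^x2b/s^2$ and $m=2a/s^2$ are bounded away from $0$ and $\infty$. Let $\beta_j$ be the Dirichlet eigenvalues of its negative, with eigenfunctions $f_j$ orthonormal in $L^2(m)$. The min-max principle gives $\beta_j\ge c'j^2$ for some $c'>0$. Moreover $\sup|f_j|\le\|f_j'\|\le c''\beta_j^{1/2}$, because $\int a(f_j')^2=\beta_j$. If $\psi(x)$ is the probability of hitting $0$ before $1$ from $x$, the Markov property and the spectral expansion of the killed semigroup give
\[
\PP(t<T<\infty)=\sum_je^{-\beta_jt}\int_0^1\psi f_jm\,dx\int f_j\,d\pi ,
\]
with absolute convergence for $t>0$. On the scale (S2), Lemma \ref{muntz} applies with $\alpha_j=h\beta_j$. So although $b$, $s$ and $\pi$ are all nonparametric, Theorem \ref{main} gives root-$n$ confidence intervals for the cure rate from any follow-up $\tau_c>0$.

\section{Proofs}\label{sec5}

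\begin{lemma}\label{alg}
Let $g$ and $e$ be bounded real measurable functions on $[0,2]$ and let $\lambda>0$. Then (\ref{eq}) has a unique solution $(q,\zeta)$, and the following hold.
\begin{itemize}
\item[(a)] $\zeta=\langle\Gamma_gq,q\rangle-\ii\lambda\|q\|^2$, and in particular $\lambda\|q\|^2\le|\zeta|$. Adding a real constant to $g$ leaves $q$ unchanged and adds that constant to $\zeta$.
\item[(b)] If $(q_1,\zeta_1)$ is the solution for $g+e$, then
\[
\zeta_1-\zeta=\int_0^2(q*q_1)\,e\qquad\text{and}\qquad|\zeta_1|\le(1+\|e\|_\infty/\lambda)^2|\zeta| .
\]
\item[(c)] If $\int_0^1q_0=1$, then $|\zeta|\le\lambda\|q_0\|^2+\lambda^{-1}\|\Gamma_gq_0\|^2$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} As $\Gamma_g$ is self-adjoint, $f=(\Gamma_g-\ii\lambda)^{-1}\one$ exists and is not zero. The number $\langle\one,f\rangle=\langle\Gamma_gf,f\rangle-\ii\lambda\|f\|^2$ has a non-zero imaginary part. Hence $\int f\ne0$, and the unique solution is $\zeta=1/\int f$, $q=\zeta f$.

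For (a), take the inner product of (\ref{eq}) with $q$. The last assertion, a form of the Aronszajn--Krein formula for rank one perturbations, holds because $\Gamma_1q=\one$.

For (b), multiply the equation for $q_1$ by $q$, without conjugation, and integrate. By the symmetry of the kernel,
\[
\zeta_1=\int_0^1q_1\,(\Gamma_g-\ii\lambda)q+\int_0^1q\,\Gamma_eq_1=\zeta+\int_0^2(q*q_1)\,e .
\]
Let $r=\|e\|_\infty/\lambda$. By (a), $|\zeta_1|\le|\zeta|+r\lambda\|q\|\|q_1\|\le|\zeta|+r|\zeta\zeta_1|^{1/2}$. So $x=|\zeta_1/\zeta|^{1/2}$ satisfies $x^2\le1+rx$, which forces $x\le1+r$.

For (c), let $J^2=\|(\Gamma_g+\ii\lambda)q_0\|^2=\|\Gamma_gq_0\|^2+\lambda^2\|q_0\|^2$. Since $\zeta=\langle q,(\Gamma_g+\ii\lambda)q_0\rangle$, we get $|\zeta|^2\le\|q\|^2J^2\le|\zeta|J^2/\lambda$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{muntz}.} Let $\Delta_x$ be the unit mass at $x$, and $U_d$ the uniform density on $[0,d]$. The signed measure
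\[
\nu(\alpha,d)=\frac{\Delta_d-e^{-\alpha d}\Delta_0}{1-e^{-\alpha d}}
\]
has total mass one, and its Laplace transform vanishes at $\alpha$. The squared modulus of its Fourier transform at $\xi$ is
\[
1+\frac{\sin^2(\xi d/2)}{\sinh^2(\alpha d/2)}\le\coth^2(\alpha d/2).
\]
Set $\nu_j=\nu(\alpha_j,1/(3k))$ for $j\le k$, and $\nu_j=\nu(\alpha_j,3/\alpha_j)*U_{3/\alpha_j}$ for $j>k$. Let $j>k$ and $s=3\xi/(2\alpha_j)$. As $\sinh^2(3/2)>3$, the squared modulus of the Fourier transform of $\nu_j$ is at most
\[
\Big(1+\frac{\sin^2s}3\Big)\frac{\sin^2s}{s^2}\le1 .
\]
The last inequality follows by squaring $|s|\ge\arcsin|\sin s|\ge|\sin s|+|\sin s|^3/6$.

For $m\ge k$, the function $q_m=U_{1/3}*\nu_1*\cdots*\nu_m$ has integral one. It is supported in $[0,1]$, since $\frac13+\frac13+\sum_{j>k}6/\alpha_j\le1$. Its Laplace transform vanishes at $\alpha_1,\dots,\alpha_m$, and by Plancherel's theorem it obeys the stated norm bound. Take for $q$ the last $q_m$ if the sum is finite, and a weak limit point of $(q_m)$ in $L^2[0,1]$ otherwise. Then $q$ has integral one and obeys the same bound, and $\int_0^1e^{-\alpha_jx}q(x)\,dx=0$ for all $j$. Termwise integration completes the proof. \hfill$\Box$

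\bigskip
\noindent{\bf Proof of Theorem \ref{main}.} Write $\lambda=\lambda_n$, and for $k=1,2$ put $e_k=\wh S_k-S$ and $r_k=\|e_k\|_\infty/\lambda$. We have $n_k\ge n/3$, and $1-F_c(t)\ge\PP(Y\ge\tau)$ for $t<\tau$. By Theorem \ref{km}(b), $\EE r_k^6$ is therefore bounded by a constant depending only on $\kappa$ and on a lower bound for $\PP(Y\ge\tau)$. By Theorem \ref{km}(a), $\sqrt{n_k}\,e_k$ converges weakly in $L^2[0,2]$ to the Gaussian process $W(u)=S(u)Z(t_u)$.

\medskip
{\it Step 1: the risk bound.} By Lemma \ref{alg}(a), $\wh q=q_\lambda[R+e_1]$. With $\wh\zeta=\zeta_\lambda[R+e_1]$ and $E=\Gamma_{e_1}$, this means that
\begin{equation}\label{key}
\Gamma_R\wh q=\wh\zeta\one-E\wh q+\ii\lambda\wh q .
\end{equation}
Parts (a) and (b) of the lemma give
\begin{equation}\label{norm}
\lambda\|\wh q\|^2\le|\wh\zeta|\le(1+r_1)^2\omega(\lambda).
\end{equation}
Since $\int_0^2\wh wg=\langle\Gamma_g\wh q,\wh q\rangle$ for every $g$, and $\wh S_2=1-p+R+e_2$, we have
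\begin{equation}\label{dec}
p-\wh p=B_n+\int_0^2\wh we_2,\qquad B_n=\langle\Gamma_R\wh q,\wh q\rangle=\re\wh\zeta-\langle E\wh q,\wh q\rangle .
\end{equation}
Consequently, whether or not (A) holds,
\begin{equation}\label{oracle}
|\wh p-p|\le|\wh\zeta|+(r_1+r_2)\lambda\|\wh q\|^2\le(1+r_1+r_2)^3\,\omega(\lambda).
\end{equation}
Under (A), Lemma \ref{alg}(c) with $q_0=q_*$ gives $\omega(\lambda)\le\lambda K^2$, and (a) follows. From (\ref{key}) and (\ref{norm}) we also obtain
\begin{equation}\label{tight}
\|\wh q\|=O_\PP(1),\qquad\wh\zeta=O_\PP(n^{-1/2}),\qquad\|\Gamma_R\wh q\|=O_\PP(n^{-1/2}).
\end{equation}

\medskip
{\it Step 2: the bias is negligible.} Let $P$ be the orthogonal projection onto $(\ker\Gamma_R)^\perp$. By (\ref{key}),
\[
B_n=\langle\Gamma_R\wh q,P\wh q\rangle=\wh\zeta\,\langle\one,P\wh q\rangle-\langle\wh q,EP\wh q\rangle+\ii\lambda\|P\wh q\|^2 .
\]
Now $B_n$ is real and the last term is purely imaginary. Taking real parts gives
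\begin{equation}\label{bias}
\sqrt n\,|B_n|\le\sqrt n\,|\wh\zeta|\,|\langle\one,P\wh q\rangle|+\|\wh q\|\,\sqrt n\,\|EP\wh q\| .
\end{equation}
The compact operator $\Gamma_R$ has eigenvectors $\varphi_j$, with eigenvalues $\theta_j\ne0$, that form an orthonormal basis of $(\ker\Gamma_R)^\perp$. Let $Q_m$ be the projection onto the closed span of $\{\varphi_j:j>m\}$. By (\ref{tight}), $\langle\wh q,\varphi_j\rangle=\theta_j^{-1}\langle\Gamma_R\wh q,\varphi_j\rangle=o_\PP(1)$ for each $j$. Thus $\|(P-Q_m)\wh q\|=o_\PP(1)$ for each fixed $m$. Insert $P=(P-Q_m)+Q_m$ in (\ref{bias}) and use $\sqrt n\|E\|=O_\PP(1)$. For each fixed $m$ this yields
\begin{equation}\label{bias2}
\sqrt n\,|B_n|\le o_\PP(1)+V_n\big(\|Q_m\one\|+\sqrt n\,\|EQ_m\|\big),
\end{equation}
where $V_n=\sqrt n|\wh\zeta|\|\wh q\|+\|\wh q\|^2=O_\PP(1)$ does not depend on $m$.

The map $g\mapsto\|\Gamma_gQ_m\|$ is continuous on $L^2[0,2]$, so $\sqrt n\|EQ_m\|\tod\sqrt2\,\|\Gamma_WQ_m\|$. Since $\Gamma_W$ is a Hilbert--Schmidt operator,
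\[
\|\Gamma_WQ_m\|^2\le\sum_{j>m}\|\Gamma_W\varphi_j\|^2\longrightarrow0\quad\text{a.s.\ as }m\to\infty .
\]
Also $\|Q_m\one\|\to0$. Letting first $n\to\infty$ and then $m\to\infty$ in (\ref{bias2}), we conclude that $\sqrt nB_n=o_\PP(1)$.

\medskip
{\it Step 3: the variance.} By Fubini's theorem,
\[
\sigma^2(w)=v(t_0)\Big(\int_0^2wS\Big)^2+\int_0^2\Big(\int_u^2wS\Big)^2dv(t_u).
\]
As $u\mapsto v(t_u)$ is strictly increasing and $S>0$, this vanishes only if $w=0$ a.e. Being the quadratic form of a compact operator, $\sigma^2$ is weakly continuous on bounded subsets of $L^2[0,2]$. It is therefore bounded, and bounded away from zero, on each weakly compact set $\{w:\int_0^2w=1,\ \|w\|_{L^2[0,2]}\le M\}$. Since $\|\wh w\|_\infty\le\|\wh q\|^2=O_\PP(1)$, both $\sigma(\wh w)$ and $1/\sigma(\wh w)$ are $O_\PP(1)$. The uniform consistency of the estimators of $S$ and $v$ then gives
\begin{equation}\label{var}
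\frac{n_2\,\wh\sigma^2}{n\,\sigma^2(\wh w)}=1+o_\PP(1).
\end{equation}

\medskip
{\it Step 4: the limit law.} The process $W_n=\sqrt{n_2}\,e_2$ is independent of $\wh w$. By Skorokhod's representation on a product space, we may assume, without changing the law of $(\wh w,W_n)$, that $W_n\to W$ a.s.\ in $L^2[0,2]$ and that $W$ is independent of $\wh w$. By Step 3,
\[
\frac{\int_0^2\wh wW_n}{\sigma(\wh w)}=\frac{\int_0^2\wh wW}{\sigma(\wh w)}+o_\PP(1).
\]
Given $\wh w$, the first term on the right is exactly standard normal, so the left side converges in law to $N(0,1)$. Together with (\ref{dec}), Step 2 and (\ref{var}), this proves (b). \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{nec}.} (a) A filter for $R$ is also a filter for every $R+g$. For $\varepsilon<1-p$ and $g\in\mathcal N_\varepsilon$ we have $\PP_{F_g}(Y\ge\tau)\ge(1-p-\varepsilon)\PP(C\ge\tau)$. The first claim thus follows from Theorem \ref{main}(a).

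For the second claim, let $\mathcal G$ be the real linear span of the shifts of $R$, and let $\|\cdot\|_L$ be the norm of $L^2[0,L]$. We first show that root-$n$ estimability implies, for some finite $D$,
\begin{equation}\label{bdd}
|g(0)|\le D\,\|g'\|_L\qquad\text{for all }g\in\mathcal G .
\end{equation}
Put $f=-R'$. Our assumptions give $\sup_{u\ge0}f(u+x)/f(u)<\infty$ for each $x\ge0$, so $g'/f$ is bounded for each $g\in\mathcal G$. The function $u\mapsto F_{\theta g}(t_u)$ has derivative $f-\theta g'$, and $p<1$. Hence $\theta g\in\mathcal N_\varepsilon$ for all sufficiently small $\theta>0$.

Let $T^*=T$ if $T\le\tau_c$, and $T^*=\infty$ otherwise. The observation $(Y,\delta)$ is a function of $(T^*,C)$. The $\chi^2$-divergence of the law of $T^*$ under $F_{\theta g}$ from its law under $F$ is
\[
\theta^2\int_0^L\frac{(g')^2}f+\theta^2\,\frac{(g(L)-g(0))^2}{S(L)}\le c_1\theta^2\|g'\|_L^2,\qquad c_1=\frac1{\min_{[0,L]}f}+\frac L{S(L)} .
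\]
Suppose that (\ref{bdd}) fails for every $D$, and fix $M>0$. We can then choose $g\in\mathcal G$ with $g(0)=1$ and $\exp(9c_1M^2\|g'\|_L^2)\le5/4$. Take $\theta=3Mn^{-1/2}$, so that $\theta g\in\mathcal N_\varepsilon$ for large $n$. The laws of the full sample under $F_{\theta g}$ and $F$ have $\chi^2$-divergence at most $(1+c_1\theta^2\|g'\|_L^2)^n-1\le1/4$, and hence total variation distance at most $1/4$. On the other hand, $p_{\theta g}-p=3Mn^{-1/2}$. Any estimator therefore errs by more than $Mn^{-1/2}$ with probability at least $3/8$ under one of the two laws. As $M$ and $\varepsilon$ are arbitrary, $p$ is not root-$n$ estimable. This proves (\ref{bdd}).

By (\ref{bdd}) and the Riesz representation theorem, there exists $\varrho\in L^2[0,L]$ with $g(0)=\int_0^L\varrho g'$ for all $g\in\mathcal G$. In particular,
\[
R(s)=\int_0^L\varrho(x)R'(s+x)\,dx\qquad\text{for all }s\ge0 .
\]
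Let $d=\ell-L>0$. Integration over $s\in[u,u+d]$ gives
\[
\int_0^dR(u+x)\,dx=\int_0^L\varrho(x)\{R(u+x+d)-R(u+x)\}\,dx .
\]
So $q=d^{-1}\{1_{[0,d]}+\varrho-\varrho(\cdot-d)\}$, with $\varrho$ extended by zero, is a filter of length $\ell$.

(b) Sufficiency follows from Lemma \ref{muntz} and part (a). Conversely, let $p$ be root-$n$ estimable, let $q$ be a filter of length $\ell$ provided by (a), and put $\phi(z)=\int_0^\ell e^{-zx}q(x)\,dx$. Then $\int e^{-\alpha u}\phi(\alpha)\mu(d\alpha)=0$ for all $u\ge0$. By the uniqueness theorem for Laplace transforms, $\mu$ is carried by the positive zeros $\alpha_j$ of $\phi$. The function $\phi$ is entire and bounded on the right half-plane, and $\phi(0)=1$. Its positive zeros are therefore bounded away from $0$ and satisfy the Blaschke condition $\sum_j\alpha_j/(1+\alpha_j^2)<\infty$. It follows that $\sum_j1/\alpha_j<\infty$. \hfill$\Box$

\bigskip
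\noindent{\bf Proof of Theorem \ref{gen}.} Let $(q,\zeta)$ solve (\ref{eq}) for $g=R$. By Lemma \ref{alg}(a), $q=q_\lambda[S]$ and $p-\bar p_\lambda=\re\zeta$.

(a) The risk bound follows from (\ref{oracle}), and (\ref{omega}) is Lemma \ref{alg}(c). Now let $\mu$ be positive and write $\phi_f(\alpha)=\int_0^1e^{-\alpha x}f(x)\,dx$. Then $\langle\Gamma_Rf,f\rangle=\int|\phi_f|^2d\mu\ge0$. Put $I(f)=\langle\Gamma_Rf,f\rangle+\lambda\|f\|^2$. If $\int q_0=1$, the Cauchy--Schwarz inequality gives
\[
|\zeta|^2=|\langle(\Gamma_R-\ii\lambda)q,q_0\rangle|^2\le I(q)I(q_0),
\]
while $I(q)\le\sqrt2|\zeta|$ by Lemma \ref{alg}(a). Hence $\limsup_{\lambda\to0}\omega(\lambda)\le\sqrt2\int|\phi_{q_0}|^2d\mu$.

The functions $\phi_f$ are dense in $L^2(\mu+\Delta_0)$. Indeed, if $\psi$ is orthogonal to all of them, then the Laplace transform of $\psi\,d(\mu+\Delta_0)$ vanishes on $(0,1)$. By analyticity it vanishes on $(0,\infty)$, so $\psi=0$. Approximating the indicator of $\{0\}$ by $\phi_f$ and taking $q_0=f/\phi_f(0)$, we can make $\int|\phi_{q_0}|^2d\mu$ arbitrarily small.

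(b) Let $e=\wh S-S$, and let $(\wt q,\wt\zeta)$ solve (\ref{eq}) for $g=R+e$, so that $p-\wt p_\lambda=\re\wt\zeta$. By Lemma \ref{alg}(b),
\[
\sqrt n\,(\bar p_\lambda-\wt p_\lambda)=\int_0^2\re(q*\wt q)\,\sqrt n\,e .
\]
For fixed $\lambda$, continuity of the resolvent gives $\|\wt q-q\|=o_\PP(1)$, and the limit law follows from Theorem \ref{km}(a). Clearly $|\re\zeta|\le\omega(\lambda)$. Moreover $|\re\zeta|\le R(0)\|q\|^2$, and Lemma \ref{alg}(a) and (c) with $q_0=\one$ give $\|q\|^2\le1+R(0)^2/\lambda^2$.

(c) Now $\|e\|_\infty=o_\PP(\lambda)$. As in (\ref{key}) and (\ref{norm}),
\[
\Gamma_R\wt q=\wt\zeta\one-\Gamma_e\wt q+\ii\lambda\wt q,\qquad\|\wt q\|=O_\PP(1),\qquad\wt\zeta=O_\PP(\lambda).
\]
Thus $\|\Gamma_R\wt q\|=O_\PP(\lambda)$. As the rank is finite, also $\|P\wt q\|=O_\PP(\lambda)$, and so $\langle\Gamma_R\wt q,\wt q\rangle=O_\PP(\lambda^2)=o_\PP(n^{-1/2})$. Let $P_0$ be the projection onto $\ker\Gamma_R$, so that $q_*=P_0\one/\|P_0\one\|^2$. Applying $P_0$ to the displayed equation gives $\wt q=(\ii\wt\zeta/\lambda)P_0\one+o_\PP(1)$. Since $\int\wt q=1$, this forces $\|\wt q-q_*\|=o_\PP(1)$. By Lemma \ref{alg}(a),
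\[
p-\wt p_\lambda=\langle\Gamma_{R+e}\wt q,\wt q\rangle=\int_0^2(q_**q_*)\,e+o_\PP(n^{-1/2}),
\]
and Theorem \ref{km}(a) completes the proof. \hfill$\Box$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Aalen, O.O. and Gjessing, H.K. (2001). Understanding the shape of the hazard rate: a process point of view. {\it Statist. Sci.} 16, 1--22.
\item Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993). {\it Statistical Models Based on Counting Processes}. Springer.
\item Beirlant, J., Bladt, M. and Van Keilegom, I. (2025). Non-parametric cure models through extreme-value tail estimation. arXiv:2504.00243.
\item Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
\item Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 735--763.
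\item Bladt, M. and Yslas, J. (2026). Cure models: from mixture to matrix distributions. arXiv:2601.19774.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. {\it Econom. J.} 21, C1--C68.
\item Escobar-Bach, M., Maller, R., Van Keilegom, I. and Zhao, M. (2022). Estimation of the cure rate for distributions in the Gumbel maximum domain of attraction under insufficient follow-up. {\it Biometrika} 109, 243--256.
\item Escobar-Bach, M. and Van Keilegom, I. (2019). Non-parametric cure rate estimation under insufficient follow-up by using extremes. {\it J. R. Stat. Soc. B} 81, 861--880. arXiv:1804.01528.
\item Escobar-Bach, M. and Van Keilegom, I. (2023). Nonparametric estimation of conditional cure models for heavy-tailed distributions and under insufficient follow-up. {\it Comput. Statist. Data Anal.} 183. arXiv:1909.08436.
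\item Fattorini, H.O. and Russell, D.L. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. {\it Arch. Rational Mech. Anal.} 43, 272--292.
\item Kaplan, E.L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. {\it J. Amer. Statist. Assoc.} 53, 457--481.
\item Katz, R., Batenkov, D. and Giordano, G. (2025). Separation-free exponential fitting with structured noise, with applications to inverse problems in parabolic PDEs. arXiv:2512.14301.
\item Lee, M.-L.T. and Whitmore, G.A. (2006). Threshold regression for survival analysis: modeling event times by a stochastic process reaching a boundary. {\it Statist. Sci.} 21, 501--513.
\item Luxemburg, W.A.J. and Korevaar, J. (1971). Entire functions and M\"untz--Sz\'asz type approximation. {\it Trans. Amer. Math. Soc.} 157, 23--37.
\item Maller, R.A. and Zhou, S. (1992). Estimating the proportion of immunes in a censored sample. {\it Biometrika} 79, 731--739.
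\item Severini, T.A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. {\it J. Econometrics} 170, 491--498.
\item Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. {\it J. Math. and Phys.} 34, 1--42.
\item van der Vaart, A.W. (1991). On differentiable functionals. {\it Ann. Statist.} 19, 178--204.
\end{list}

\end{document}
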